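# On Measuring the Unicity of Smartphone Applications Without Collecting Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Achara, Acs and Castelluccia measured the re-identification risk of app lists by their unicity: the fraction of occurring sets of $K$ apps that belong to exactly one user. Their method needs all the lists in one place. We ask whether unicity can be measured when each user sends one short message and the analyst sees only the sum of the messages. The best earlier technique that applies takes time about $b^{\lceil K/2\rceil}$ for a user with $b$ apps. We show that time $\tilde O(b+K^2/\varepsilon^2)$ suffices for error $\varepsilon$, on every dataset. The messages have $\tilde O(K/\varepsilon^2)$ bits, which is optimal up to logarithmic factors. At polynomial cost, a sum of messages also yields an almost uniform occurring set of $K$ apps together with its exact number of owners.

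**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms]; K.4 [Public Policy Issues]: Privacy

## 1. Introduction

A few apps are usually enough to tell one smartphone from the others. Achara, Acs and Castelluccia [1] found that about 95% of the sets of four apps occurring among 54,893 users had a single owner. They estimated this with a Markov chain that consults the dataset at every step. They also concluded that their dataset was probably too small to predict the unicity of the whole Android population. The direct remedy, collecting everybody's list, would create the very dataset that their study warns against.

Can the measurement be made without the collection? We want each phone to compute one message from its own list and a public random seed. The analyst receives only the sum, for instance through secure aggregation [4]. Such sums can also be merged across organizations, and updated when a user leaves or changes her list.

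Short messages are easy to obtain: a user with $b$ apps can feed all her $\binom bK$ subsets to a sketch for frequency histograms [8] (see [5] for the use of sketches to measure re-identifiability). The obstacle is time. Users who never communicate must agree on which subsets are sampled, and each must find the sampled subsets of her own list.

The fastest general method we know is due to Kutzkov and Pagh [14], who extended work on pairs [2]. It takes time $\Theta(b^{\lceil K/2\rceil}\log\log b)$ plus the output size. For the longest list in [1] ($b=541$) and $K=10$, it goes through $\binom{541}{5}\approx3.8\cdot10^{11}$ half-subsets. The fast tensor samplers of Swartworth and Woodruff [17] cover orders two and three.

Algorithms for the size of a union of sets are polynomial in $K$, but do not work from a sum. They keep the records [13], or test each new record against a sample of the earlier ones [16]. The recent algorithms of Bhore et al. [3] allow arbitrary deletions, but either store all the sets or assume convex bodies of constant dimension.

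**Contributions:**

- We estimate unicity, and the whole distribution of the number of owners, with time $\tilde O(b+K^2/\varepsilon^2)$ per user (Theorem 1). This also removes the exponential dependence on $K$ from the one-pass estimation of the number of frequent $K$-itemsets in [14].
- We prove that the message length $\tilde O(K/\varepsilon^2)$ is optimal up to logarithmic factors, whatever the running time (Theorem 2).
- We recover from a sum what the sampler of [1] provides, namely an almost uniform occurring set and its exact number of owners, in polynomial time (Theorem 3).

Unlike the samples of [14], ours are far from pairwise independent. We use the branching process that Christiani and Pagh [6] introduced for similarity search. The main work is to make its correlations harmless for lists of arbitrary lengths.

## 2. Unicity as a function of a sum

Let $\mathbb A=\{1,\dots,|\mathbb A|\}$ be the set of apps. A dataset $D$ is a multiset of at most $N$ records $D_u\subseteq\mathbb A$. As in [1], a *$K$-apps* is a set $x$ of $K$ apps, and its support $\mathit{supp}(x,D)$ is the number of records containing it. Let $\Omega^K$ be the set of $K$-apps of positive support. We assume it is nonempty, and we ignore records with fewer than $K$ apps.

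**Definition 1 (Unicity [1]).** Let $F_i$ be the number of $K$-apps of support at least $i$, and let $H_i=(F_i-F_{i+1})/F_1$. The *unicity* is $H_1$, and $(H_1,H_2,\dots)$ is the *relative abundance distribution* (RAD).

**Definition 2 (Additive sketch).** An additive sketch consists of a random seed $\sigma$ independent of $D$, a map $S_\sigma$ from records to a fixed finite abelian group $G$, and a decoder that sees only $\sigma$ and $\sum_uS_\sigma(D_u)$. Its *size* is $\log_2|G|$. Its *encoding time* is the expected time to compute $S_\sigma(D_u)$.

The notation $\tilde O$ hides a fixed power of $\log(N|\mathbb A|/\varepsilon)$, with exponent and constant independent of $K$. We write $(b)_j=b(b-1)\cdots(b-j+1)$. All proofs are in the appendix.

## 3. Approximating unicity with a sketch

### 3.1 Short vs. long records

A *$j$-tuple* is a sequence of $j$ distinct apps. Let $\mathcal U$ be the set of $K$-tuples that lie in some record, and let $n=|\mathcal U|=K!\,F_1$.

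We will sample tuples one app at a time. A user with $b$ apps can afford to keep each extension of a prefix with probability about $1/b$. This loses much of $\mathcal U$ if many tuples share a prefix. For example, take $K=2$, one record of length $b$, and $b^2$ distinct records of length two that share an app $a$. The prefix $(a)$ is rarely sampled, although it begins a constant fraction of $\mathcal U$.

Only short records can cause this. To make that precise, set
$$M_0=K-1,\qquad M_1=K,\qquad M_{t+1}=M_t+\lfloor M_t/K\rfloor\quad(t\ge1),\qquad m_{t,j}=(M_t)_j .$$
A record has *class* $t$ if $M_{t-1}<|D_u|\le M_t$. There are $T=O(K\log(2|\mathbb A|))$ classes. Let $\mathcal U_t$ consist of the $K$-tuples that lie in a record of class at least $t$. Let $s_t(x)$ be the number of records of class at most $t$ that contain $x$.

**Lemma 1.** For $1\le j\le K$, every $j$-tuple is a prefix of at most $en/m_{t,j}$ members of $\mathcal U_t$.

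So the rate $1/m_{t,j}$ for prefixes of length $j$ is high enough for $\mathcal U_t$. Records of class at most $t$ can afford this rate, while much longer records cannot. We reconcile the two requirements by charging a tuple of support at least $i$ to the class of its *$i$-th shortest* record:
$$\mathcal E_t=\{x\in\mathcal U: s_{t-1}(x)<i\le s_t(x)\},\qquad K!\,F_i=\sum_t|\mathcal E_t|. \tag{1}$$
We have $\mathcal E_t\subseteq\mathcal U_t$, and membership in $\mathcal E_t$ depends only on records of class at most $t$.

### 3.2 Consistent sampling of $K$-apps

Fix an integer $\lambda$ and a prime $P>\max(\lambda,2K|\mathbb A|)$. Consider the forest whose nodes of depth $j\le K$ are the pairs $v=(h,y)$, where $1\le h\le\lambda$ and $y$ is a $j$-tuple. The child $va$ is obtained by appending the app $a$ to $y$. *Leaves* are the nodes of depth $K$.

The seed contains a uniform $\omega\in\mathbb F_P$ and uniformly random affine functions $g_0:\mathbb F_P\to\mathbb F_P$ and $g_1,\dots,g_K:\mathbb F_P^2\to\mathbb F_P$, all independent. Root $h$ has label $g_0(h)$, and a node $va$ of depth $j$ has label $\ell(va)=g_j(\ell(v),a)$. For integers $0\le r\le\log_2P$, put
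$$\rho_{t,j}=\frac{\lceil P/(M_t-j+1)\rceil}{P},\qquad p_{t,j}=\prod_{k=1}^j\rho_{t,k},\qquad \theta_r=\frac{\lceil P2^{-r}\rceil}{P},\qquad \pi_{t,r}=\lambda p_{t,K}\theta_r .$$

- The edge into a node $va$ of depth $j$ is *$t$-open* if $(\ell(v)+\omega a)\bmod P<\rho_{t,j}P$.
- A node is *$t$-reached* if all edges on the path from its root are $t$-open. It is then $t'$-reached for every $t'\le t$.
- A leaf is *$(t,r)$-kept* if it is $t$-reached and its label is less than $\theta_rP$.

Thus $\pi_{t,r}$ is the expected number of $(t,r)$-kept leaves carrying a given tuple.

Kept leaves are stored in standard sparse recovery *tables* (Lemma 4). A table of capacity $B$ is an additive sketch of a multiset. Its decoder either returns the multiset or reports failure, and failure is unlikely when there are at most $B$ distinct items. A message consists of one counter for each class and one table for each pair $(t,r)$.

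> **Algorithm 1: Encoding a record $D_u$**
>
> 1. Let $c$ be the class of $D_u$. Add 1 to counter $c$.
> 2. Sort the apps $a\in D_u$ by $\omega a\bmod P$.
> 3. By depth-first search, list the $c$-reached nodes whose tuples lie in $D_u$. The apps passing the test at a node form a cyclic interval of the sorted list.
> 4. For each listed leaf $v$, and all $t\ge c$ and $r$ such that $v$ is $(t,r)$-kept, insert $(\ell(v),\mathbf 1[t=c])$ into table $(t,r)$.

The decoder reads the largest nonempty class $\tau$ from the counters. It calls a class $t\le\tau$ *relevant* if $m_{t,K}\ge\varepsilon^2m_{\tau,K}/(eN)$. Discarding much smaller sets in this way is a standard step (cf. [3]).

For each relevant $t$, the decoder takes the least $r$ whose table decodes. If labels do not collide, this table gives $s_t(x)$ and $s_{t-1}(x)$ for the tuple $x$ of each stored leaf. The decoder counts the leaves with $x\in\mathcal E_t$ and divides by $K!\,\pi_{t,r}$. The sum over relevant classes estimates $F_i$.

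### 3.3 Computing the sketch size

How many roots are needed? Each of the $K$ depths adds $O(1/\lambda)$ to the relative variance, so $\lambda=\tilde O(K/\varepsilon^2)$ suffices. The tables need only capacity $\tilde O(1/\varepsilon^2)$.

**Theorem 1.** For $0<\varepsilon,\delta\le1/2$ there is an additive sketch of size $\tilde O(K\varepsilon^{-2}\log(1/\delta))$ and encoding time $\tilde O\big((|D_u|+K^2\varepsilon^{-2})\log(1/\delta)\big)$ such that, for every $D$, with probability at least $1-\delta$,
$$|\hat F_i-F_i|\le\varepsilon\sqrt{F_iF_1}+\varepsilon^2F_1\qquad\text{for all } i\le N.$$
Each $\hat F_i$ is computed in time polynomial in the size of the sketch.

In particular, the unicity and all other entries of the RAD are obtained within $O(\varepsilon)$.

Kutzkov and Pagh [14, Theorem 3] estimate $F_i$ within a factor $1\pm\varepsilon$ when $F_i\ge\alpha F_1$. Theorem 1 with accuracy $\varepsilon\sqrt\alpha/2$ gives the same guarantee. Its cost per record is $\tilde O(b+K^2/(\alpha\varepsilon^2))$, where theirs contains the term $b^{\lceil K/2\rceil}$.

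A centralized estimator of $H_1$ uses $O(1/\varepsilon^2)$ samples for every $K$ [1]. For additive sketches, the extra factor $K$ is necessary.

**Theorem 2.** Let $\varepsilon\le1/18$, $N\ge K/\varepsilon^2$ and $|\mathbb A|\ge2K^2/\varepsilon^2$. An additive sketch that estimates $H_1$ within $\varepsilon$ with probability at least $0.9$ on every dataset has size $\Omega(K/\varepsilon^2)$. This holds even if all records have at most $2K$ apps.

## 4. Uniform sampling with exact supports

The estimator above need not identify any $K$-apps as unique. A tuple sampled in class $t$ may also lie in longer records, which do not write to the tables of that class. Can one nevertheless get a uniform sample with its full support?

**Theorem 3.** For $0<\xi<1$ there is an additive sketch whose output is, for every $D$, within total variation distance $\xi$ of $(X,\mathit{supp}(X,D))$, where $X$ is uniform on $\Omega^K$. Its size and decoding time are at most $q$, and its encoding time is at most $q|D_u|$, where $q=\mathrm{poly}(K,1/\xi,\log(2N|\mathbb A|))$.

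We now charge a tuple according to how crowded its prefixes are. Let $\mu(y)$ be the fraction of $\mathcal U$ with prefix $y$, and let $x_{\le j}$ be the prefix of $x$ of length $j$. The *load* of $x\in\mathcal U$ in class $t$ is
$$L_t(x)=\max_{1\le j\le K}m_{t,j}\,\mu(x_{\le j})\quad(t\le T),\qquad L_{T+1}(x)=\infty .$$
It is nondecreasing in $t$. For a threshold $\Lambda$, define the disjoint sets
$$\mathcal P_t=\{x\in\mathcal U: L_t(x)\le\Lambda<L_{t+1}(x),\ s_t(x)\ge1\}.$$

The first inequality ensures that class $t$ samples $\mathcal P_t$ accurately. The second says that $x$ has a prefix too crowded for class $t+1$. By Lemma 1, few tuples of longer records have such a prefix. So the decoder can infer that no longer record contains $x$, although those records never examined it.

**Lemma 2.** All but at most $eKTn/\Lambda$ tuples $x\in\mathcal U$ belong to a set $\mathcal P_t$ with $s_t(x)=\mathit{supp}(x,D)$.

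The loads are unknown when the messages are sent. Appendix C estimates them from the same sum, using a Count-Min table [7] whose counters are sketches from Theorem 1.

## 5. Conclusion

The unicity of $K$-apps, their RAD, and almost uniform samples with exact supports can all be obtained from one sum of short messages, in time polynomial in $K$. The results hold for any set-valued data, such as visited cell towers or purchases.

The sum is not claimed to be differentially private, and sketches can leak information about individuals [9]. Our bounds are asymptotic: we have run no experiments, and the polynomial in Theorem 3 is not optimized. It remains open whether the term $K^2/\varepsilon^2$ in the encoding time can be reduced to $K/\varepsilon^2$.

## Appendix A. Proof of Theorem 1

**Classes.** For $t\ge1$ and $j\le K$,
$$m_{t,j}\le e\,(M_{t-1}+1)_j,\qquad m_{t+1,j}\le e(K+1)\,m_{t,j},\qquad m_{t+1,K}\ge\tfrac32\,m_{t,K}. \tag{2}$$

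The first inequality is trivial for $t=1$. For $t>1$, let $d=\lfloor M_{t-1}/K\rfloor$. Corresponding factors of the two falling factorials have ratio at most $1+(d-1)/(M_{t-1}+2-K)\le1+1/K$.

The second follows from the first and $(M_t+1)_j/(M_t)_j\le K+1$. The third, and the bound on $T$, follow from $M_{t+1}\ge(1+\frac1{2K})M_t$.

For $t\le T$ we have $M_t\le2|\mathbb A|\le P/K$, and therefore
$$1\le p_{t,j}\,m_{t,j}\le e. \tag{3}$$

*Proof of Lemma 1.* We use the double counting behind the local LYM inequality. Let $\mathcal F$ consist of all $k$-subsets of some sets, each of size at least $b\ge k$. Suppose $f$ members contain the app $a$. In each of them, $a$ can be exchanged for another app in at least $b-k$ ways without leaving $\mathcal F$. Each member avoiding $a$ arises at most $k$ times. So $f(b-k)\le k(|\mathcal F|-f)$, that is, $f\le k|\mathcal F|/b$.

Deleting $a$ from those $f$ members gives a family of the same kind with parameters $k-1$ and $b-1$. By induction, at most a fraction $(k)_j/(b)_j$ of $\mathcal F$ contains $j$ given apps.

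Apply this with $k=K$ and $b=M_{t-1}+1$ to the records of class at least $t$. If a $K$-apps contains the apps of a given $j$-tuple, a fraction $1/(K)_j$ of its orderings begin with that tuple. The required count is therefore at most $|\mathcal U_t|/(b)_j\le en/m_{t,j}$. ∎

**The ideal forest.** Call a node *live* if, for some $t$, it is $t$-reached and its tuple lies in a record of class at most $t$. The live nodes of depth $j$ are determined by $\omega$ and the labels of smaller depth, and their parents are live.

The *ideal forest* is generated depth by depth like the real one, with one change. Once two live nodes of equal depth receive the same label (a *collision*), all deeper nodes receive fresh independent uniform labels. Before any collision, distinct live nodes of depth $j$ give distinct arguments to $g_j$. Hence the ideal forest has the following property.

> (∗) Given $\omega$ and all labels of depth less than $j$, the labels of the live nodes of depth $j$ are uniform and pairwise independent.

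In both forests, each single label is uniform under this conditioning. So a node of depth $j$ is $t$-reached with probability $p_{t,j}$. By (3), each depth has at most $e\lambda N$ live nodes in expectation, and has more than $P^{1/3}$ with probability at most $e\lambda NP^{-1/3}$. With at most $P^{1/3}$ live nodes, (∗) bounds the probability of a collision at that depth by $P^{-1/3}$. Thus
$$\Pr[\text{some collision}]\le8\lambda KNP^{-1/3}. \tag{4}$$
When there is no collision, the two forests coincide.

The next lemma is the second moment computation for percolation on trees [15], under limited independence.

**Lemma 3.** Let $\mathcal E$ be a set of $K$-tuples $x$ with $s_t(x)\ge1$. Suppose that, for $1\le j\le K$, each $j$-tuple is a prefix of at most $\Lambda n/m_{t,j}$ members of $\mathcal E$. Let $Y_r$ be the number of $(t,r)$-kept leaves with tuple in $\mathcal E$, divided by $\pi_{t,r}$. In the ideal forest,
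$$\mathrm E\,Y_r=|\mathcal E|,\qquad \operatorname{Var}Y_0\le\frac{K\Lambda n|\mathcal E|}{\lambda},\qquad \mathrm E(Y_r-Y_0)^2\le\frac{|\mathcal E|}{\pi_{t,r}}.$$

*Proof.* The mean follows from the definition of $\pi_{t,r}$.

Take two leaves with tuples in $\mathcal E$. Their $t$-reached ancestors are live. Fix $\omega$ and expose the labels depth by depth. By (∗), if both paths are open up to depth $k-1$, both remain open at depth $k$ with probability:

- $\rho_{t,k}$, if they use the same edge;
- $\rho_{t,k}^2$, if they leave different nodes;
- a function of $\omega$ alone, if they leave the same node through apps $a\ne a'$.

The last case occurs at most once. Its average over $\omega$ is $\rho_{t,k}^2$, since $(\ell+\omega a,\ell+\omega a')$ is uniform on $\mathbb F_P^2$ when $(\ell,\omega)$ is.

So leaves with different roots are reached independently. Leaves whose deepest common ancestor has depth $j$ are both reached with probability $p_{t,K}^2/p_{t,j}$, where $j=K$ covers equal leaves. Pairs with $j=0$ have covariance zero. By (3),
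$$\operatorname{Var}Y_0\le\frac{\lambda|\mathcal E|}{(\lambda p_{t,K})^2}\sum_{j=1}^K\frac{\Lambda n}{m_{t,j}}\cdot\frac{p_{t,K}^2}{p_{t,j}}\le\frac{K\Lambda n|\mathcal E|}{\lambda}.$$

Finally, condition on $\omega$ and all labels of depth less than $K$. By (∗), the reached leaves with tuples in $\mathcal E$ are kept pairwise independently with probability $\theta_r$. So $Y_r$ has conditional mean $Y_0$ and conditional variance at most $Y_0/\pi_{t,r}$. ∎

**Lemma 4 (Tables; cf. [10]).** Multisets of at most $U$ integers from $\{1,\dots,U\}$ have an additive sketch of size $O(B\log(2B/\delta)\log U)$, with $O(\log(2B/\delta))$ arithmetic operations per insertion. The decoder returns the multiset or reports failure. It fails with probability at most $\delta$ if there are at most $B$ distinct items.

*Proof.* Use $\lceil\log_2(2B/\delta)\rceil$ independent universal hash functions, each into $2B$ buckets. A bucket stores the number, sum and sum of squares of its items, modulo $U^3+1$. Equality in the Cauchy–Schwarz inequality identifies the nonempty buckets with one distinct item, and these reveal the item and its multiplicity. The decoder answers if the recovered multiplicities add up to the total count. With at most $B$ distinct items, each hash function isolates a given item with probability at least $1/2$. ∎

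*Proof of Theorem 1.* By (2), at most $W=\lceil1+\log_{3/2}(eN/\varepsilon^2)\rceil$ classes are relevant. Set
$$\beta=\lceil220W/\varepsilon^2\rceil,\qquad\lambda=K\beta,\qquad B=100W\beta .$$
Take $P$ between $(1000\lambda KN|\mathbb A|)^3$ and twice that number. The tables have failure probability $1/(50W)$ and $U=2NP$, and their hash functions are independent of the forest.

By (4), a collision has probability below $0.01$. Without a collision, no table receives more than $U$ items. We analyze the ideal forest, and first fix $i$.

*Discarded classes.* The sets $\mathcal E_t$ of the classes that are not relevant contain at most
$$N\cdot\frac{\varepsilon^2m_{\tau,K}}{eN}\le\varepsilon^2n$$
tuples in total, because $n\ge m_{\tau,K}/e$ by (2).

*Choice of tables.* For relevant $t$, let $r_t^*$ be the least $r$ with $\pi_{t,r}n\le\beta$. It exists because $n\le Nm_{\tau,K}$ gives $\pi_{t,0}n\le e^2\lambda N^2/\varepsilon^2$, and the last $\theta_r$ is at most $2/P$.

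Table $(t,r_t^*)$ has at most $2\beta$ distinct items in expectation. By Markov's inequality and Lemma 4, all these tables decode except with probability $0.04$. The decoder then uses some $r\le r_t^*$ in each relevant class.

*Error.* If $r_t^*\ge1$, then $\pi_{t,r_t^*}n>\beta/2$, because $\theta_{r-1}\le2\theta_r$. Since $2^{-r}\le\theta_r\le2^{1-r}$, we get $\sum_{r=1}^{r_t^*}1/\pi_{t,r}\le8n/\beta$.

By Lemma 1, Lemma 3 applies to $\mathcal E_t$ with $\Lambda=e$. Hence $\Delta_t=\max_{r\le r_t^*}\big|Y_r-|\mathcal E_t|\big|$ satisfies
$$\mathrm E\,\Delta_t^2\le2\operatorname{Var}Y_0+2\sum_{r=1}^{r_t^*}\mathrm E(Y_r-Y_0)^2\le\frac{22\,n|\mathcal E_t|}{\beta}.$$
Summing over relevant classes, Cauchy–Schwarz and (1) give
$$\mathrm E\Big(\frac1{K!}\sum_t\Delta_t\Big)^2\le\frac{22WF_1F_i}{\beta}\le\frac{\varepsilon^2F_1F_i}{10}.$$
So the claimed bound on $|\hat F_i-F_i|$ fails with probability at most $0.01+0.04+0.1$. Medians of $O(\log(N/\delta))$ independent copies give the bound for all $i$ simultaneously.

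*Cost.* One copy has $O(T\log P)$ tables, so its size is $\tilde O(K/\varepsilon^2)$.

Consider a record of length $b$ and class $c$. At depth $j$, the search examines the pairs $(v,a)$ that pass the test, including those discarded because $a$ is already on the path. Their expected number is
$$\lambda\,(b)_{j-1}\,b\,p_{c,j}\le\frac{e\lambda M_c}{M_c-j+1}\le\frac{e\lambda K}{K-j+1}.$$
The sum over $j$ is $O(\lambda K\log 2K)$. Binary searches find each cyclic interval and maintain the largest $t$ for which the current node is $t$-reached.

The expected number of pairs (leaf, class) in step 4 is at most $\sum_{t\ge c}e\lambda m_{c,K}/m_{t,K}\le3e\lambda$, and each causes $O(\log P)$ insertions. The encoding time of one copy is thus $\tilde O(b+\lambda K)=\tilde O(b+K^2/\varepsilon^2)$. ∎

## Appendix B. Proof of Theorem 2

We combine the majority encoding of [11] with augmented indexing over geometric scales, as in [12]. Here the scales are supplied by the record lengths.

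Let $d$ be the largest odd integer at most $(18\varepsilon)^{-2}$, and let $R=90d$. Fix pairwise disjoint records $A_{l,k,\pm1}$ of length $K+l$, for $1\le l\le K$ and $1\le k\le R$. They use at most $4K^2R\le|\mathbb A|$ apps. The number of $K$-apps in such a record is $V_l=\binom{K+l}{K}$, and $V_l\ge2V_{l-1}$.

Alice holds independent uniform vectors $z_1,\dots,z_K\in\{\pm1\}^d$. The seed and further independent uniform vectors $w_1,\dots,w_R\in\{\pm1\}^d$ are public. She sends the sketch of the records $A_{l,k,\operatorname{sign}\langle z_l,w_k\rangle}$, over all $l$ and $k$.

Bob knows $z_{l+1},\dots,z_K$ and wants the bit $z_{l,i}$. He subtracts Alice's records of length greater than $K+l$, and adds $A_{l,k,w_{k,i}}$ for every $k$. The resulting dataset has at most $(K+1)R\le N$ records.

Let $\Delta$ count the $k$ with $\operatorname{sign}\langle z_l,w_k\rangle\ne w_{k,i}$. The unicity of Bob's dataset is
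$$\phi(\Delta)=\frac{Q+2\Delta}{Q+R+\Delta},\qquad\text{where } Q=R\sum_{l'<l}\frac{V_{l'}}{V_l}\le R .$$
Bob knows $Q$. On $[0,R]$ we have $\phi'\ge1/(Q+2R)\ge1/(3R)$.

Let $2\gamma$ be the probability that $d-1$ random signs sum to zero, so that $\gamma\ge1/(3\sqrt d)$. Conditioning on the coordinates of $w_k$ other than $i$ shows that, given $z$, the variable $\Delta$ is binomial with parameters $R$ and $1/2-\gamma z_{l,i}$.

By Chebyshev's inequality, $|\Delta-\mathrm E\Delta|<\gamma R/2$ except with probability $1/(\gamma^2R)\le0.1$. In that case $\phi(\Delta)$ differs from $\phi(R/2)$ by more than $\gamma/6\ge\varepsilon$, in a direction determined by $z_{l,i}$. So Bob recovers the bit with probability at least $0.8$.

By the chain rule and Fano's inequality, the entropy of $z$ given the message and the public randomness is at most $Kd\,h_2(0.2)<0.73Kd$, where $h_2$ is the binary entropy. Hence $\log_2|G|\ge0.27Kd=\Omega(K/\varepsilon^2)$. ∎

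## Appendix C. Proof of Theorem 3

*Proof of Lemma 2.* Call $x$ *exceptional* if $x\in\mathcal U_t$ and $L_t(x)>\Lambda$ for some $t\le T$. For fixed $t$ and $j$, at most $m_{t,j}/\Lambda$ of the $j$-tuples $y$ have $\mu(y)>\Lambda/m_{t,j}$. By Lemma 1, together they begin at most $en/\Lambda$ members of $\mathcal U_t$. So at most $eKTn/\Lambda$ tuples are exceptional.

Suppose $x\in\mathcal U$ is not exceptional, and let $c$ be the class of its longest record. Then $L_c(x)\le\Lambda$, so the largest $t$ with $L_t(x)\le\Lambda$ is at least $c$. For this $t$ we have $s_t(x)=\mathit{supp}(x,D)$ and $x\in\mathcal P_t$. ∎

*Proof of Theorem 3.* Let $1/\eta\ge10$ be an integer. We achieve distance $O(\eta)$ with an absolute constant, so it suffices to take $\eta$ to be a small multiple of $\xi$. Set
$$\beta=\frac{T}{\eta^2},\quad B=\frac{2T\beta}{\eta},\quad\Lambda_0=\frac{KTB}{\eta},\quad\lambda=K\beta\Lambda_0,\quad J=\frac{8\lambda(K+1)^3T^2B}{\eta^2}.$$
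Take $P$ between $(\lambda KN|\mathbb A|^K/\eta)^3$ and twice that number. By (4), we may work in the ideal forest at a cost of $8\eta$.

**Encoding.** The sketch has three parts. Parts 2 and 3 share the forest, and all other random choices are independent.

1. A sketch from Theorem 1, which gives $\hat n\in(1\pm1/\Lambda_0)n$ except with probability $\eta$.
2. The tables of Algorithm 1, with capacity $B$, failure probability $\eta/T$ and $U=N\lambda|\mathbb A|^K$. The inserted item is now the leaf itself.
3. For each $t\le T$ and $1\le j<K$, a row of $J$ buckets, to which a universal hash function assigns the nodes of depth $j$. Each bucket holds a sketch from Theorem 1 for $(K-j)$-apps. It estimates its own $F_1$ within a factor $1\pm1/\Lambda_0$, except with probability $\eta/(KTJ)$.

A record $D_u$ of class at most $t$ writes to row $(t,j)$ as follows. For every $t$-reached node $v=(h,y)$ of depth $j$ with $y$ in $D_u$, it adds the derived record $\{v\}\times(D_u\setminus y)$ to the bucket of $v$.

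By (3), a record produces at most $e\lambda KT$ derived records in expectation. Each derived dataset has at most $N\lambda|\mathbb A|^K$ records over at most $\lambda|\mathbb A|^K$ apps. Theorem 1 is polylogarithmic in these numbers, which gives the claimed size and encoding time.

Let $\mu_t(y)$ be the fraction of tuples $x\in\mathcal U$ that have prefix $y$ and satisfy $s_t(x)\ge1$. Derived records of different nodes are disjoint. So for a bucket in row $(t,j)$, its $F_1$ multiplied by $(K-j)!/n$ equals
$$\sum\mu_t(y),\quad\text{summed over the $t$-reached nodes $(h,y)$ in the bucket.} \tag{5}$$

**Decoding.** Draw a uniform integer $\Lambda\in[\Lambda_0,2\Lambda_0]$. For each $t$, let $r_t$ be the least $r$ with $\pi_{t,r}\hat n\le\beta$, and decode table $(t,r_t)$.

Consider a recovered leaf with tuple $x$. For $j<K$, estimate $\mu(x_{\le j})$ by $(K-j)!/\hat n$ times the estimate from the bucket of its ancestor in row $(t,j)$. Estimate $\mu(x)$ by $1/\hat n$. These values give estimated loads, with $\hat L_{T+1}=\infty$. *Accept* the leaf, with weight $1/\pi_{t,r_t}$, if $\hat L_t\le\Lambda<\hat L_{t+1}$.

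Pick one of the accepted leaves of all classes, with probability proportional to its weight. Output its set of apps and its multiplicity $s_t(x)$ in its table. Report failure if any step is impossible. All of this takes polynomial time.

**The decoder accepts the right leaves.** Condition on an accurate $\hat n$, which fixes every $r_t$. These exist by the choice of $P$. We have $\pi_{t,r_t}n\le2\beta$, and also $\pi_{t,r_t}n\ge\beta/4$ unless $r_t=0$.

Except with probability $2\eta$, each of the $T$ chosen tables has at most $B$ distinct leaves and decodes. There are then at most $KTB$ bucket queries, and the queried nodes are determined by the forest.

The sum of (5) over row $(t,j)$ has mean at most $e\lambda/m_{t,j}$. Except with probability $\eta$, every row sum is at most $e\lambda KT/(\eta m_{t,j})$. Fix such a forest. The other nodes in the bucket of a queried node contribute, in expectation, at most $1/J$ of the row sum. By Markov's inequality and (2), except with probability $\eta$, their contribution to every query is at most
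$$\frac{KTB}{\eta}\cdot\frac{e\lambda KT}{\eta J\,m_{t,j}}\le\frac1{m_{t+1,j}}.$$

Tuples counted by $\mu(y)$ but not by $\mu_t(y)$ belong to $\mathcal U_{t+1}$. By Lemma 1, $0\le\mu(y)-\mu_t(y)\le e/m_{t+1,j}$. So for every queried node $(h,y)$, the value (5) is within $e/m_{t+1,j}$ of $\mu(y)$.

Except with probability $\eta$, all bucket sketches are accurate. Each finite load $L$ that the decoder estimates then satisfies
$$(L-e)(1-3/\Lambda_0)\le\hat L\le(L+e)(1+3/\Lambda_0).$$
Thus $L$ and $\hat L$ compare with $\Lambda$ in the same way unless $|L-\Lambda|<20$. There are at most $2TB$ such loads, and they are independent of $\Lambda$. The probability that one is this close is at most $80TB/\Lambda_0\le80\eta$.

Therefore, except with probability $O(\eta)$, the decoder agrees with the procedure that accepts exactly the $(t,r_t)$-kept leaves with tuples in $\mathcal P_t$. It remains to analyze that procedure, conditioning only on $\hat n$ and $\Lambda$.

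**The output is almost uniform.** Let $\nu(x)$ be the total weight of the accepted leaves with tuple $x$, divided by $n$, and let $Z=\sum_x\nu(x)$. Then $\mathrm E\,\nu(x)=1/n$ on $\bigcup_t\mathcal P_t$, and $\nu(x)=0$ elsewhere. By Lemma 2, $\mathrm EZ\ge1-e\eta$.

Every prefix $y$ of length $j$ of a member of $\mathcal P_t$ has $\mu(y)\le\Lambda/m_{t,j}$. So Lemma 3 applies to $\mathcal P_t$, and the total weight accepted in class $t$ has variance at most
$$\frac{2K\Lambda n|\mathcal P_t|}{\lambda}+\frac{8n|\mathcal P_t|}{\beta}\le\frac{12\,n|\mathcal P_t|}{\beta}.$$
By Cauchy–Schwarz, $\operatorname{Var}Z\le12T/\beta=12\eta^2$. Hence $\mathrm E(1-Z)_+\le7\eta$.

Let $\mathcal O$ be any set of tuples, possibly together with the outcome "failure". Given $\nu$, the procedure ends in $\mathcal O$ with probability at most $\nu(\mathcal O)+(1-Z)_+$. For $Z>0$ this holds because the probability is $\nu(\mathcal O)/Z$ and $\nu(\mathcal O)\le Z$. For $Z=0$ it is trivial.

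Taking expectations shows that the chosen tuple is within distance $7\eta$ of uniform on $\mathcal U$. By Lemma 2, its reported multiplicity equals its support except with probability $(7+e)\eta$. Every member of $\Omega^K$ has exactly $K!$ orderings in $\mathcal U$, so the output is within $O(\eta)$ of $(X,\mathit{supp}(X,D))$. ∎
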